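# Exact convergence rate and Edgeworth expansions for the complete independence test based on Chatterjee's coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null distribution of the standardized sum $J_\xi$ of squared Chatterjee coefficients of $p$ variables observed $n$ times. Its asymptotic normality is known when $p/n$ has a finite positive limit. With no relation between $n$ and $p$, we prove that its Kolmogorov distance from the standard normal law is
$$\frac1{3\sqrt\pi}\Big(\frac1p+\frac{465}{7n^3}\Big)\Big\{1+O\Big(\frac1{\min(n,p)}\Big)\Big\},$$
and that the normal limit holds if and only if both $n$ and $p$ diverge. Although $J_\xi$ is discrete, it admits Edgeworth expansions of every order. One correction term leaves an error of exact order $p^{-2}+n^{-4}$. When $\log p\asymp\log n$, finitely many terms reach the order $p^{-1}n^{-3}$, which no continuous approximation can improve. Corrected critical values follow for the quadratic test and for its power enhanced version.

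## 1 Introduction

Consider a random vector $\boldsymbol X=(X_1,\dots,X_p)^\top$ with continuous marginal distributions, and the problem of testing
$$H_0:\ X_1,\dots,X_p\ \text{are mutually independent}$$
from $n$ i.i.d. observations. Since Schott (2005), a standard approach has been to add up the squares of all pairwise correlations. The first limit theorems for such sums required $p$ and $n$ to be proportional. This requirement was removed by Chang and Qi (2018) for Pearson correlations of Gaussian data, and by Leung and Drton (2018) for rank correlations that are U-statistics of fixed order.

The coefficient of Chatterjee (2021), which is sensitive to oscillating dependence, belongs to neither class. Xia, Cao, Du and Dai (2024) introduced the corresponding quadratic statistic $J_\xi$. Their main theorem asserts that $J_\xi$ is asymptotically standard normal as $p\to\infty$, whether or not $n$ grows. Dong, Han and Yao (2025) observed that the proof treats pairwise independent summands as mutually independent, and that the assertion fails for $n=3$. They proved the normal limit for $p/n\to\gamma\in(0,\infty)$, as a case of a central limit theorem for linear spectral statistics. As far as we know, this is the best available result on $J_\xi$, and it gives no rate.

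Rates are known for related statistics. Liu, Shao and Xu (2026) obtained the rate $n^{-1/2}$ for a single Chatterjee coefficient. The statistic $J_\xi$ is a degenerate U-statistic of the $p$ rank vectors, so the Berry–Esseen bound of Döbler (2023) applies, but that bound contains a term of order $p^{-1/2}$. The sharper bounds of Bentkus and Götze (1999) concern non-Gaussian limits, with constants that depend on the eigenvalues of the kernel. Here the kernel changes with $n$ and takes values in a lattice.

This article makes three contributions.

1. We find the exact order and the leading constant of the error in the normal approximation to $J_\xi$, for all $n$ and $p$. This also determines exactly when the normal limit holds.
2. We prove Edgeworth expansions of every order. We find the exact order of the error after one term, and the accuracy at which discreteness prevents further improvement.
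3. We give critical values whose size error is $O(p^{-2}+n^{-4})$.

Section 2 treats the normal approximation and Section 3 the expansions. Section 4 applies them to testing, and Section 5 is a short discussion. All proofs are in Appendix A.

**Notation.** Throughout, $n\ge3$, $p\ge2$, $m=\min(n,p)$ and $N=p(p-1)/2$. All probabilities are computed under $H_0$. The positive constants $c,C$, and those implied by $O$ and $\asymp$, do not depend on $n$ or $p$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\kappa_j(Z)$ for the $j$th cumulant of $Z$, and $\mathfrak S_n$ for the group of permutations of $[n]=\{1,\dots,n\}$.

## 2 Normal approximation of the quadratic statistic

Let $R_k\in\mathfrak S_n$ be the vector of ranks of the $k$th variable. Under $H_0$, the permutations $R_1,\dots,R_p$ are independent and uniform. Chatterjee's coefficient is $\hat\xi_{kl}=\xi(R_lR_k^{-1})$, where
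$$\xi(\sigma)=1-\frac3{n^2-1}\sum_{i=1}^{n-1}|\sigma(i+1)-\sigma(i)|.$$
The statistic of Xia et al. (2024) is
$$J_\xi=\frac{T_{np}-\mathrm E\,T_{np}}{\sqrt{\operatorname{Var}T_{np}}},\qquad T_{np}=\sum_{k\ne l}\hat\xi_{kl}^2 .$$
Put
$$u_n=\mathrm E\,\hat\xi_{12}^2=\frac{(n-2)(4n-7)}{10(n-1)^2(n+1)},\qquad s_n^2=\operatorname{Var}(\hat\xi_{12}^2+\hat\xi_{21}^2).$$
The formula for $u_n$ is due to Zhang (2023). We have $s_n>0$ because $\xi(\mathrm{id})^2>u_n$. Define
$$h(R,R')=s_n^{-1}\{\xi(R'R^{-1})^2+\xi(RR'^{-1})^2-2u_n\},\qquad h_{kl}=h(R_k,R_l).$$
For every fixed $R$, the function $h(R,\cdot)$ has mean zero and variance one. Hence the $h_{kl}$, $k<l$, are uncorrelated, and
$$J_\xi=N^{-1/2}\sum_{k<l}h_{kl}.$$

Let $\mathcal K$ be the self-adjoint operator with kernel $h$ on $L^2(\mathfrak S_n)$, with the uniform probability measure, and let $\tau_j=\operatorname{tr}\mathcal K^j$. Thus $\tau_2=1$ and $\tau_3=\mathrm E\,h_{12}h_{23}h_{31}$. The first lemma measures the dependence among the summands.

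**Lemma 2.1.** *We have*
$$\tau_3=\frac{465}{7n^3}+O(n^{-4}),\qquad \tau_4\asymp n^{-4}.$$

Two rates will appear repeatedly:
$$\eta_{np}=\frac1p+\frac{465}{7n^3},\qquad \varepsilon_{np}=\frac1{p^2}+\frac1{n^4}.$$
Note that $\varepsilon_{np}\le\eta_{np}/m$.

**Lemma 2.2.** *The skewness $\gamma_{np}=\mathrm E\,J_\xi^3$ satisfies*
$$\gamma_{np}=N^{-1/2}\{\mathrm E\,h_{12}^3+2(p-2)\tau_3\}=2\sqrt2\,\eta_{np}\{1+O(m^{-1})\}.$$

**Theorem 2.1.** *Let $D_{np}=\sup_x|\mathrm P(J_\xi\le x)-\Phi(x)|$. Then*
$$D_{np}=\frac1{3\sqrt\pi}\Big(\frac1p+\frac{465}{7n^3}\Big)\{1+O(m^{-1})\}.\tag{2.1}$$
*Moreover, $c\,\eta_{np}\le D_{np}\le C\eta_{np}$ for all $n\ge3$ and $p\ge2$.*

**Corollary 2.1.** *Along any sequence of pairs $(n,p)$, $J_\xi\xrightarrow{d}N(0,1)$ if and only if $\min(n,p)\to\infty$.*

**Remark 1.** The term $1/p$ would be present even if the $h_{kl}$ were mutually independent. The term $465/(7n^3)$ is the effect of their dependence, and it is negligible when $p=o(n^3)$. This is consistent with the accurate empirical sizes reported by Xia et al. (2024) for $n\ge50$ and $p\le800$. In the regime of Dong et al. (2025), the error has exact order $1/n$.

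## 3 Edgeworth expansions

Let $\mathrm{He}_j$ be the monic Hermite polynomials for the weight $\phi$. For $r\ge3$, define
$$\Psi_r(x)=\Phi(x)-\phi(x)\sum_{j=3}^r\frac{b_j}{j!}\mathrm{He}_{j-1}(x),\qquad b_j=\mathrm E\,\mathrm{He}_j(J_\xi).$$
This is the Edgeworth series with its terms grouped by degree. It involves only the first $r$ null moments of $J_\xi$, which are distribution free.

**Theorem 3.1.** *For every $r\ge3$ there is a constant $C_r$ such that*
$$\sup_x|\mathrm P(J_\xi\le x)-\Psi_r(x)|\le C_r\Big(m^{-r/10}+\frac1{pn^3}\Big).\tag{3.1}$$
*On the other hand, every continuous function $\Psi$ satisfies*
$$\sup_x|\mathrm P(J_\xi\le x)-\Psi(x)|\ge \frac c{pn^3}.$$

**Remark 2.** Suppose that $n^{1/K}\le p\le n^K$ for some fixed $K$. For $r$ large enough, $\Psi_r$ is then the best continuous approximation to the null distribution, up to a constant factor. The exponent $r/10$ has not been optimized. For $r=3$ the next theorem gives the true order.

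**Theorem 3.2.** *We have*
$$\sup_x\Big|\mathrm P(J_\xi\le x)-\Phi(x)-\frac{\gamma_{np}}6(1-x^2)\phi(x)\Big|\le C\Big(\frac1{p^2}+\frac1{n^4}\Big).$$
*When $m$ exceeds an absolute constant, the left side is also at least $c(p^{-2}+n^{-4})$.*

## 4 Size correction and the power enhancement test

Following Fan, Liao and Yao (2015), Xia et al. (2024) also proposed the statistic $J_E=J_\xi+J_0$, where
$$J_0=\sqrt{p(p-1)}\sum_{k\neq l}\frac{\hat\xi_{kl}^2}{u_n}\,I\big\{|\hat\xi_{kl}|>\sqrt{u_nc_p}\,\log\log n\big\}$$
and $c_p=4\log(\sqrt2p)-\log\log(\sqrt2p)$. The screening term does not affect the accuracy obtained above.

**Theorem 4.1.** *Formulas (2.1) and (3.1) and Theorem 3.2 remain true for the distribution function of $J_E$, with the same $\Psi_r$ and $\gamma_{np}$. Moreover, fix $q\in(0,1)$, let $z_q=\Phi^{-1}(1-q)$, and let $J$ be either $J_\xi$ or $J_E$. Then*
$$\mathrm P(J>z_q)=q+\frac{\sqrt2}3(z_q^2-1)\phi(z_q)\,\eta_{np}+O(\eta_{np}/m),$$
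$$\mathrm P\Big(J>z_q+\frac{\gamma_{np}}6(z_q^2-1)\Big)=q+O(p^{-2}+n^{-4}).$$
*If $\gamma_{np}$ is replaced by the explicit value $2\sqrt2\,\eta_{np}$, the last error becomes $O(\eta_{np}/m)$.*

**Remark 3.** At $q=0.05$ the uncorrected tests have size approximately $0.05+0.083\,\eta_{np}$. When $p\asymp n$, either correction reduces the size error from order $n^{-1}$ to $O(n^{-2})$.

## 5 Discussion

The null law of $J_\xi$ is governed by three scales. The normal approximation is accurate to order $p^{-1}+n^{-3}$, the skewness correction to order $p^{-2}+n^{-4}$, and the lattice becomes visible at order $p^{-1}n^{-3}$. None of these statements needs a moment condition on the data or a growth condition linking $n$ and $p$.

The constants in the remainder terms are not explicit, so the theorems do not certify a numerical error at a given sample size. Relative errors in the far tail and expansions under alternatives are not treated here.

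## A Appendix

Below, $\sigma$ is a uniform random permutation and $\sigma_i=\sigma(i)$.

**Lemma A.1.**

(i) *$\mathrm P(|\hat\xi_{12}|>x)\le2e^{-cnx^2}$ for $x>0$.*

(ii) *Each mixed moment of the $\hat\xi_{kl}$ is a rational function of $n$ for large $n$.*

(iii) *$s_n=\frac4{5n}\{1+O(n^{-1})\}$, $\mathrm E\,h_{12}^3=2+O(n^{-1})$, and $(\mathrm E|h_{12}|^j)^{1/j}\le Cj$ for $j\ge1$.*

**Proof.** (i) A function on $\mathfrak S_n$ that changes by at most $a$ under a transposition deviates from its mean by more than $x$ with probability at most $2\exp\{-cx^2/(na^2)\}$ (Maurey, 1979). For $\xi$ the mean is zero and we may take $a=12/n$.

(ii) Write
$$\hat\xi_{kl}=1-\frac3{2(n^2-1)}\sum_{x\ne y}I\{|R_k(x)-R_k(y)|=1\}\,|R_l(x)-R_l(y)|.$$
Expand the moment and group the indices by their pattern of equalities. The number of tuples with a given pattern is a polynomial in $n$, and each expectation factorizes over the permutations. Each factor is an average, over distinct $a_1,\dots,a_v\in[n]$, of a product of terms $|a_i-a_j|$ and $I\{|a_i-a_j|=1\}$.

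Fix the relative order of the $a_i$. The absolute values become linear forms, and each indicator either vanishes or forces a gap between consecutive values to equal one. The resulting sum is a polynomial in $n$ for large $n$.

(iii) By Theorem 1 of Zhang (2023), $\sqrt n(\hat\xi_{12},\hat\xi_{21})\xrightarrow dN_2(0,\frac25\mathbf I_2)$. By (i), all moments converge. Thus $ns_n\to4/5$, and the moments of $h_{12}$ converge to those of a centred standard exponential variable. Part (ii) gives the error terms, and (i) gives the moment bound. ∎

For $x,y\in[0,1]$ put $u=\min(x,y)$, $v=1-\max(x,y)$, and
$$g(x,y)=3(u^2+v^2)-1,\qquad g_2(x,y)=\int_0^1g(x,z)g(z,y)\,dz.$$
The kernel $g$ is the doubly centred form of $-3|x-y|$ that underlies the representation of Angus (1995). Define also
$$f_1(x,y)=g(x,y)^2-g_2(x,x)-g_2(y,y)+\tfrac25,\qquad f_2=2g_2 .$$

**Lemma A.2.** *The kernels $g,f_1,f_2$ are symmetric and Lipschitz, and they integrate to zero in each variable. Moreover,*
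$$\int g(x,x)\,dx=1,\qquad \iint g^2=\frac25,\qquad\iint g_2^2=\frac{24}{175},$$
$$\int f_1(x,x)\,dx=\int f_2(x,x)\,dx=\frac45,\qquad\iint(f_1+f_2)^2=\frac{148}{175}.$$

**Proof.** The Fourier series of the Bernoulli polynomials give
$$g(x,y)=\sum_{j\ge1}\frac{12}{\pi^2j^2}\cos(\pi jx)\cos(\pi jy),\qquad g_2=3w-\tfrac32w^2-6u^2v^2-\tfrac7{10},$$
where $w=u^2+v^2$. The qualitative statements and the first three integrals follow. From $\iint u^av^b\,dx\,dy=2\,a!\,b!/(a+b+2)!$ we get
$$\iint g^4=\frac{72}{175},\qquad\iint g^2g_2=\frac8{175}.$$
Also $\int g(x,x)^2dx=6/5$, $\int g_2(x,x)\,dx=2/5$ and $\int g_2(x,x)^2dx=40/175$. These give the two diagonal integrals, as well as
$$\iint f_1^2=\frac{72-80+28}{175},\qquad\iint f_1f_2=\frac{16}{175},\qquad\iint f_2^2=\frac{96}{175}.\qquad ∎$$

**Proof of Lemma 2.1.** We may assume that $n$ is large. We use Fourier analysis on $\mathfrak S_n$, as Mania et al. (2018) did for Kendall's kernel.

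*Step 1: standard facts.* For the following facts see Diaconis (1988) and Fulton and Harris (1991). Let $\rho_\lambda$ be the real orthogonal irreducible representation indexed by the partition $\lambda$, and let $d_\lambda$ be its dimension. Call $n-\lambda_1$ the *level* of $\lambda$. For a fixed partition $\mu$ of $k$, we have $d_{(n-k,\mu)}\sim d_\mu n^k/k!$.

(a) For a function $F$ on $\mathfrak S_n$, let $M_\lambda(F)=d_\lambda\mathrm E\{F(\sigma)\rho_\lambda(\sigma)\}$. Then $\|M_\lambda(F)\|_{\rm HS}^2\le d_\lambda\mathrm E F^2$. The function $\langle\rho_\lambda(\sigma)a,b\rangle$ has transform $ba^\top$ at $\lambda$, zero transform elsewhere, and second moment $\|a\|^2\|b\|^2/d_\lambda$.

From now on let $F=n^2(\xi^2-u_n)$ and $M_\lambda=M_\lambda(F)$. The regular representation contains $d_\lambda$ copies of $\rho_\lambda$, so
$$(n^2s_n)^j\tau_j=\sum_\lambda t_j(\lambda),\qquad t_j(\lambda)=d_\lambda^{1-j}\operatorname{tr}(M_\lambda+M_\lambda^\top)^j.\tag{A.1}$$

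(b) A *$k$-array* is a real function on the $k$-tuples of distinct elements of $[n]$. We use the Euclidean inner product on arrays, and only $k\le4$ occurs. The representation of $\mathfrak S_n$ on $k$-arrays contains only levels at most $k$. By Pieri's rule, its level $k$ part is $\bigoplus_{\mu\vdash k}\rho_{(n-k,\mu)}\otimes\rho_\mu$, where permutations of the $k$ coordinates act on the second factor. Let $\Pi$ be the orthogonal projection onto this part. For $k$-arrays $A,B$ put
$$F_{A,B}(\sigma)=\sum_xA(x)B(\sigma x).$$

(c) The operator $\mathcal L=\sum_\omega(1-\omega)$, summed over all transpositions $\omega$, acts in $\rho_\lambda$ as a scalar. At a fixed level $\ell$, this scalar is $\ell n+O(1)$.

Let $\Sigma_jB$ be the $k$-array obtained by summing $B$ over its $j$th coordinate, and let $B^{(ij)}$ be $B$ with coordinates $i$ and $j$ interchanged. Listing the transpositions that move a given tuple gives
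$$(kn-\mathcal L)B=\sum_j\Sigma_jB+\sum_{i<j}(B+B^{(ij)}).\tag{A.2}$$

Call $B$ *balanced* if the entries of $B$ and of all $\Sigma_jB$ are $O(1)$. Call $A$ *sparse* if it is a multiple of the indicator of a set that meets each coordinate line in at most two points. In that case $\|\Sigma_jA\|^2\le2n\|A\|^2$. By (c), every array satisfies $\|B-\Pi B\|\le Cn^{-1}\|(kn-\mathcal L)B\|$. Therefore
$$\|B-\Pi B\|\le Cn^{k/2-1}\ \ (B\text{ balanced}),\qquad\|A-\Pi A\|\le Cn^{-1/2}\|A\|\ \ (A\text{ sparse}).\tag{A.3}$$

*Step 2: decomposition of $F$.* For $x\ne y$ in $[n]$, put
$$b(x,y)=\frac n{n-1}-\frac{3n|x-y|}{n^2-1},\qquad \beta(x)=\frac1{n-2}\sum_{y\ne x}b(x,y),$$
and $g_n(x,y)=b(x,y)-\beta(x)-\beta(y)$. Then $\beta$ is bounded and sums to zero, the row sums of $g_n$ vanish, and $g_n(x,y)=g(x/n,y/n)+O(1/n)$. Also
$$n\xi(\sigma)=\sum_{i<n}g_n(\sigma_i,\sigma_{i+1})-\beta(\sigma_1)-\beta(\sigma_n).$$

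Call a function a *remainder* if it has the form $\sum_IY_I$, where $|I|\le4$, $Y_I$ depends only on $(\sigma_i)_{i\in I}$, and $\sum_I\|Y_I\|_\infty=O(1)$. Squaring the last display gives
$$F=Q_2+Q_3+Q_4+\text{constant}+Y,$$
where $Y$ is a remainder whose terms involve at most two values of $\sigma$, and
$$Q_2=\sum_{r=1}^2F_{A_r,B_r},\qquad A_r(x,y)=\tfrac12I\{|x-y|=r\},\quad B_r(x,y)=f_r(x/n,y/n),$$
$$Q_3=\sum_{i\le n-2}\{2g_n(\sigma_i,\sigma_{i+1})g_n(\sigma_{i+1},\sigma_{i+2})-B_2(\sigma_i,\sigma_{i+2})\}-2\sum_{z\in\{1,n\}}\ \sum_{i:\,z\notin\{i,i+1\}}g_n(\sigma_i,\sigma_{i+1})\beta(\sigma_z),$$
$$Q_4=F_{A_4,B_4},\qquad A_4(x)=\tfrac14I\{|x_1-x_2|=|x_3-x_4|=1\},\quad B_4(x)=g_n(x_1,x_2)g_n(x_3,x_4).$$
Here we used that $\sum_{i\le n}g_2(\sigma_i/n,\sigma_i/n)$ does not depend on $\sigma$.

By Lemma A.2 and Riemann approximation, each of $Q_2$ and $Q_3$ is a sum of two functions $F_{A,B}$ in which $B$ is balanced and $A$ is bounded with $O(n)$ nonzero entries. The array $B_4$ is also balanced. Since $\mathrm EF=0$, only levels 1 to 4 contribute to (A.1).

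Fix $\lambda$ of level $\ell\in\{1,2,3\}$. Write $F_1\equiv F_2$ if $F_1-F_2$ has the same transform at $\lambda$ as some remainder. For $k$-arrays with $k>\ell$, fact (c) shows that $M_\lambda(F_{A,B})$ equals $M_\lambda(F_{A,(kn-\mathcal L)B})$ times a scalar of order $1/n$. For $k<\ell$ it is zero. Hence, by (A.2),
$$F_{A,B}\equiv0\quad\text{if }k\ne\ell,\ B\text{ is balanced and }\textstyle\sum_x|A(x)|=O(n).\tag{A.4}$$

We claim that $Q_4\equiv0$ as well. It suffices to treat $n^{-1}F_{A_4,(4n-\mathcal L)B_4}$. The terms $B_4$ and $B_4^{(ij)}$ in (A.2) are covered by (A.4) with $A=A_4/n$. The four terms $\Sigma_jB_4$ contribute equally, and
$$\Sigma_4B_4(x)=-g_n(x_1,x_2)\{g_n(x_1,x_3)+g_n(x_2,x_3)\}.$$
If $|x_1-x_2|=1$, the weight $\sum_{x_4}A_4(x)$ equals $1/2$ for all but $O(1)$ values of $x_3$. Since the row sums of $g_n$ vanish, the sum over $x_3$ in $F_{A_4,\Sigma_4B_4}$ reduces to $O(1)$ bounded terms. There are $O(n)$ pairs $(x_1,x_2)$, so $n^{-1}F_{A_4,\Sigma_4B_4}$ is a remainder. This proves the claim.

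Thus $F\equiv0$, $F\equiv Q_2$ and $F\equiv Q_3$ at levels 1, 2 and 3 respectively. Write accordingly $M_\lambda=M+M'$, where $M'$ is the transform of a remainder. By (a), $\|M'\|_{\rm HS}=O(d_\lambda^{1/2})$. We shall use the identity
$$\operatorname{tr}(M+M^\top)^3=6\operatorname{tr}(M^2M^\top)+2\operatorname{tr}M^3.\tag{A.5}$$

*Step 3: the negligible representations.* For $\lambda=(n-1,1)$ we have $M=0$. The same holds for $\lambda=(n-2,1,1)$, because $A_r$ and $B_r$ are symmetric. In both cases $t_3(\lambda)$ and $t_4(\lambda)$ tend to zero.

At level 3, expand the arrays of $Q_3$ in a fixed orthonormal basis of $\rho_\mu$. This writes $M$ as a sum of boundedly many matrices $b_ia_i^\top$, with $\|a_i\|=O(n^{1/2})$ and $\|b_i\|=O(n^{3/2})$.

The matrix units of $\rho_\mu$ belong to the group algebra of $\mathfrak S_3$. So each $\langle a_i,b_j\rangle$ is a fixed linear combination of numbers $\langle A,\Pi B\rangle$, where $A$ is bounded with $O(n)$ nonzero entries and $B$ is balanced. By (A.3), these numbers are $O(n)$.

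Hence (A.5) is $O(n^5)$. Since $\|M\|_{\rm HS}=O(n^2)$, adding $M'$ changes the trace by $O(n^{11/2})$. As $d_\lambda\asymp n^3$, we get $t_3(\lambda)=O(n^{-1/2})$ and $t_4(\lambda)=O(n^{-1})$.

*Step 4: $\lambda=(n-2,2)$.* This representation is the space $W$ of symmetric 2-arrays with zero row sums, and $d_\lambda\sim n^2/2$. We have $M=\sum_{r=1}^2b_ra_r^\top$, with $a_r=\Pi A_r$ and $b_r=\Pi B_r$. These four arrays have bounded entries, because here $\Pi$ only subtracts row and column effects. By (A.3) and Lemma A.2,
$$n^{-1}\langle a_r,a_s\rangle\to\tfrac12I\{r=s\},\qquad n^{-2}\langle b_r,b_s\rangle\to\iint f_rf_s,\qquad n^{-1}\langle a_r,b_s\rangle\to\tfrac45 .$$
Thus $\operatorname{tr}M^3=O(n^3)$ and
$$d_\lambda^{-2}\operatorname{tr}(M^2M^\top)=d_\lambda^{-2}\sum_{r,s,t}\langle a_r,b_s\rangle\langle a_s,a_t\rangle\langle b_t,b_r\rangle\to4\cdot\frac45\cdot\frac12\cdot\frac{148}{175}=\frac{1184}{875}.$$

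To handle $M'$, take $a\in W$ and $|I|\le4$. Let $a_I$ be the average of $a$ over the permutations that fix $I$ pointwise. Since the row sums of $a$ vanish, an entry of $a_I$ with exactly $j$ indices outside $I$ is $O(n^{-j}\|a\|_\infty)$. Hence $\|a_I\|\le C\|a\|_\infty$. For $b\in W$, fact (a) now gives
$$|\mathrm E\,Y_I\langle\rho_\lambda(\sigma)a,b\rangle|=|\mathrm E\,Y_I\langle\rho_\lambda(\sigma)a_I,b\rangle|\le Cd_\lambda^{-1/2}\|Y_I\|_\infty\|a\|_\infty\|b\|.$$
Summing over $I$ yields $\|M'a\|\le Cn\|a\|_\infty$.

With $S=M+M^\top$, we therefore have
$$\|M'S\|_{\rm HS}=O(n^2),\qquad\|S\|_{\rm HS}=O(n^{3/2}),\qquad\|M'\|_{\rm HS}=O(n).$$
So adding $M'$ changes (A.5) by $O(n^{7/2})=o(d_\lambda^2)$. It follows that $t_3(\lambda)\to6\cdot1184/875$ and $t_4(\lambda)=O(1)$.

*Step 5: level 4.* Only $Q_4$ contributes. The arrays $A_4$ and $B_4$ are invariant under the subgroup of $\mathfrak S_4$ that preserves the pairing $\{12\,|\,34\}$. The action of $\mathfrak S_4$ on the three pairings is $\rho_{(4)}\oplus\rho_{(2,2)}$. So only $\lambda=(n-4,4)$ and $\lambda=(n-4,2,2)$ occur, and in each case $M_\lambda=ba^\top$ has rank one.

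The first component is obtained by applying $\Pi$ and the symmetrization Sym over the coordinates. The second is the rest of the level 4 part. For invariant arrays $X,X'$,
$$\langle\operatorname{Sym}X,X'\rangle=\tfrac13\{\langle X,X'\rangle+2\langle X,X'^{(23)}\rangle\}.$$
Direct counting and Lemma A.2 give
$$\langle A_4,A_4\rangle\sim\tfrac14n^2,\qquad\langle B_4,B_4\rangle\sim\tfrac4{25}n^4,\qquad\langle A_4,B_4\rangle\sim n^2,$$
$$\langle A_4,A_4^{(23)}\rangle=0,\qquad\langle B_4,B_4^{(23)}\rangle\sim\tfrac{24}{175}n^4,\qquad\langle A_4,B_4^{(23)}\rangle\sim\tfrac25n^2 .$$
By (A.3), $\|A_4-\Pi A_4\|=O(n^{1/2})$ and $\|B_4-\Pi B_4\|=O(n)$. Applying $\Pi$ changes each inner product by at most the product of the two relevant norms, so the leading terms are as follows.

| $\lambda$ | $d_\lambda$ | $\langle a,a\rangle$ | $\langle b,b\rangle$ | $\langle a,b\rangle$ |
|---|---|---|---|---|
| $(n-4,4)$ | $n^4/24$ | $n^2/12$ | $76n^4/525$ | $3n^2/5$ |
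| $(n-4,2,2)$ | $n^4/12$ | $n^2/6$ | $8n^4/525$ | $2n^2/5$ |

The nonzero eigenvalues of $ba^\top+ab^\top$ are $\langle a,b\rangle\pm\|a\|\|b\|$. Hence $t_3(\lambda)$ tends to $6\cdot3648/875$ and $6\cdot128/875$ respectively, and $t_4(\lambda)\asymp1$.

Adding all contributions in (A.1), we obtain
$$(n^2s_n)^3\tau_3\to\frac{6(1184+3648+128)}{875}=\frac{5952}{175},\qquad(n^2s_n)^4\tau_4\asymp1.$$
By Lemma A.1(ii), the first quantity is rational in $n$, so it converges at rate $O(1/n)$. Finally, $n^2s_n=\frac45n\{1+O(1/n)\}$ and $\frac{5952}{175}\cdot\frac{125}{64}=\frac{465}7$. ∎

For the next two lemmas, let $R_1,\dots,R_\nu$ be independent uniform permutations. Let $w_{kl}\in\{0,1,-1\}$, $k<l\le\nu$, with at least $\nu^2/4$ nonzero values. Put
$$Z=\Big(\sum w_{kl}^2\Big)^{-1/2}\sum w_{kl}h_{kl},\qquad m_*=\min(n,\nu).\tag{A.6}$$
Then $Z$ has mean zero and variance one, and $J_\xi$ is a special case.

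**Lemma A.3.**

(i) *$|\kappa_j(Z)|\le(Cj^4m_*^{-1/6})^j$ for all $j\ge3$.*

(ii) *$\kappa_j(J_\xi)=O(\varepsilon_{np})$ for each fixed $j\ge4$. More precisely,*
$$\kappa_4(J_\xi)=12\tau_4+O(p^{-1}n^{-2}+p^{-2}),\qquad\kappa_6(J_\xi)=O(\varepsilon_{np}/m).$$

**Proof.** By multilinearity, $\kappa_j(Z)$ is a weighted sum of joint cumulants $\kappa(\Gamma)$ of the $h_{kl}$, where $\Gamma$ runs over lists of $j$ edges. Regard $\Gamma$ as a multigraph with $v$ vertices, and put $a=j-v$.

Suppose that the edges split into two nonempty families with at most one common vertex. Then the two families of variables are independent, so $\kappa(\Gamma)=0$. Indeed, if $k$ is the common vertex, all the variables are functions of the independent permutations $R_lR_k^{-1}$, $l\neq k$. This invariance is also used by Leung and Drton (2018) and Dong et al. (2025). In all remaining cases $\Gamma$ is connected, every degree is at least two, and $a\ge0$.

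By Lemma 2.1, $\|\mathcal K\|\le\tau_4^{1/4}\le\min(1,C/n)$. If $a=0$, then $\Gamma$ is a cycle and $\kappa(\Gamma)=\tau_j$. We have $|\tau_j|\le\|\mathcal K\|^{j-2}$, and $|\tau_j|\le\|\mathcal K\|^{j-4}\tau_4$ for $j\ge4$.

If $a\ge1$, at most $2a$ vertices have degree greater than two. They are joined by at most $3a$ chains whose interior vertices have degree two, and each chain has distinct endpoints. In the formula expressing $\kappa(\Gamma)$ through moments, a partition that splits a chain contributes zero, because one of its blocks has a vertex of degree one.

In the other terms, integrate out the interior vertices. A chain of length $\ell\ge2$ becomes the kernel $h^{(\ell)}$ of $\mathcal K^\ell$, which satisfies
$$|h^{(\ell)}(R,R')|=|\langle h(R,\cdot),\mathcal K^{\ell-2}h(R',\cdot)\rangle|\le\|\mathcal K\|^{\ell-2},\qquad\|h^{(\ell)}\|_2=\tau_{2\ell}^{1/2}\le(C/n)^\ell.\tag{A.7}$$
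The absolute values of the coefficients in the moment formula add up to at most $j^j$. By Hölder's inequality and Lemma A.1(iii),
$$|\kappa(\Gamma)|\le j^j(Cj)^j\|\mathcal K\|^{(j-6a)_+}.$$

There are at most $\nu^{j-a}j^{2j}$ lists with a given $a$, and each has weight at most $(2/\nu)^j$ in absolute value. Since $a+(j-6a)_+\ge j/6$ and $j-2\ge j/6$, part (i) follows.

For (ii), fix $j\ge4$. The lists with a given $a$ contribute $O(p^{-a}\max|\kappa(\Gamma)|)$. For $a=0$ this is $O(n^{-j})$. For $a=1$, some chain has length at least two, so (A.7) and the Cauchy–Schwarz inequality give $O(p^{-1}n^{-2})$. The remaining lists contribute $O(p^{-2})$. This proves the first bound. It also proves the formula for $\kappa_4$, since $3p(p-1)(p-2)(p-3)$ lists form a 4-cycle.

Now let $j=6$. If $a=1$, there is a chain of length at least three or there are three chains of length two, so $\kappa(\Gamma)=O(n^{-3})$.

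If $a=2$, some edge $\{k,l\}$ is not repeated, since otherwise the distinct edges would form a tree on four vertices. Given the other permutations, a moment containing this edge has the form $\mathrm E\{h_{kl}U(R_k)V(R_l)\}$, whose absolute value is at most $\|\mathcal K\|\|U\|_2\|V\|_2$. Thus $\kappa(\Gamma)=O(1/n)$. Altogether,
$$\kappa_6(J_\xi)=O(n^{-6}+p^{-1}n^{-3}+p^{-2}n^{-1}+p^{-3})=O(\varepsilon_{np}/m).\qquad ∎$$

**Proof of Lemma 2.2.** For $j=3$, the only contributing lists are the $N$ triple edges and the $2N(p-2)$ ordered triangles. This gives the identity. The asymptotic form follows from Lemmas 2.1 and A.1(iii). ∎

The next lemma is a standard step in the method of cumulants (Saulis and Statulevičius, 1991).

**Lemma A.4.** *Let $L=2\lfloor m_*^{1/60}\rfloor$ and $\Lambda(z)=\sum_{j=3}^L\kappa_j(Z)z^j/j!$. If $m_*$ is large, then $|\Lambda(z)|\le1$ for complex $z$ with $|z|\le cm_*^{1/10}$, and*
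$$\big|\mathrm Ee^{itZ}-e^{-t^2/2+\Lambda(it)}\big|\le C|t|e^{-L/2}\qquad\text{for }|t|\le m_*^{1/150}.$$

**Proof.** For $3\le j\le L$, Lemma A.3 gives $|\kappa_j(Z)|\le(Cm_*^{-1/10})^j$. This proves the first claim.

Let $a_j$ be the Taylor coefficients of $\exp\{z^2/2+\Lambda(z)\}$. Then $a_j=\mathrm EZ^j/j!$ for $j\le L$. Cauchy's estimate on $|z|=\sqrt L$ gives $|a_j|\le e^{L/2+1}L^{-j/2}$ for all $j$. Since $L$ is even and $|t|\le\sqrt L/e$, Taylor's formula bounds the difference by
$$a_L|t|^L+\sum_{j\ge L}|a_j||t|^j\le Ce^{L/2}(|t|/\sqrt L)^L\le C|t|e^{-L/2}.\qquad ∎$$

The following estimate takes the place of Cramér's condition. Its proof adapts Weyl's differencing idea to permutations. For $R\in\mathfrak S_n$, let $\mathcal P_R$ be the path on $[n]$ whose edges are the pairs $\{x,y\}$ with $|R(x)-R(y)|=1$.

**Lemma A.5.** *Fix $R,R'$ such that at least $n/2$ edges of $\mathcal P_R$ are not in $\mathcal P_{R'}$. Put $G(\sigma)=h(R,\sigma)-h(R',\sigma)$ and $\psi(\theta)=\mathrm Ee^{i\theta G(\sigma)}$. There is an absolute constant $c>0$ such that, for large $n$,*
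$$1-|\psi(\theta)|\ge c\min(\theta^2,1)\qquad\text{for }0\le\theta\le cn^3 .$$

**Proof.** *Step 1: disjoint transpositions.* Let $1\le k\le n/128$. Choose $4k$ disjoint edges $\{x_j,y_j\}$, $\{x_j',y_j'\}$, $1\le j\le2k$, of $\mathcal P_R\setminus\mathcal P_{R'}$, such that no other edge of either path joins two of their endpoints. A greedy choice works, because each chosen edge excludes at most 16 candidates.

Consider the $4k$ transpositions $\alpha_j=(x_j\,x_j')$ and $\beta_j=(y_j\,y_j')$. Attach a sign $\epsilon_\omega$ to each such transposition $\omega$, and let $\sigma^\epsilon$ be $\sigma$ composed on the right with those of negative sign. Each $\sigma^\epsilon$ is uniform.

The function $G$ involves four Chatterjee coefficients. Each is a sum, over pairs $\{x,y\}$, of functions of $(\sigma(x),\sigma(y))$. Evaluated at $\sigma^\epsilon$, it is therefore a multilinear polynomial of degree at most two in $\epsilon$. Let $c_{\omega\omega'}(\sigma)$ be its coefficient of $\epsilon_\omega\epsilon_{\omega'}$. Since $c_{\omega\omega'}(\sigma^\epsilon)=\epsilon_\omega\epsilon_{\omega'}c_{\omega\omega'}(\sigma)$, distinct quadratic coefficients are orthogonal in $L^2$. They have the following form.

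- For $\xi(\sigma R'^{-1})$, they all vanish.
- For $\xi(\sigma R^{-1})$, the only nonzero ones are $c_{\alpha_j\beta_j}=3\ell_j/(n^2-1)$, where
$$2\ell_j=|\sigma x_j'-\sigma y_j|+|\sigma x_j-\sigma y_j'|-|\sigma x_j-\sigma y_j|-|\sigma x_j'-\sigma y_j'|.$$
- For $\xi(R\sigma^{-1})$ and $\xi(R'\sigma^{-1})$, each $c_{\omega\omega'}$ is $O(1/n)$. It vanishes unless $\sigma$ takes two consecutive values on the four points moved by $\omega$ and $\omega'$, which has probability $O(1/n)$. Hence $\mathrm Ec_{\omega\omega'}^2=O(n^{-3})$.

*Step 2: a fourth difference.* Give common signs $\epsilon_1,\dots,\epsilon_4$ to the four groups $\{\alpha_j\}_{j\le k}$, $\{\beta_j\}_{j\le k}$, $\{\alpha_j\}_{j>k}$ and $\{\beta_j\}_{j>k}$. Put
$$\Delta=\sum_{\epsilon\in\{\pm1\}^4}\epsilon_1\epsilon_2\epsilon_3\epsilon_4\,G(\sigma^\epsilon).$$
Applied to the square of a polynomial of degree two with quadratic coefficients $c_{rs}$, this alternating sum gives $32(c_{12}c_{34}+c_{13}c_{24}+c_{14}c_{23})$. Here each $c_{rs}$ is a sum of $k^2$ of the orthogonal coefficients of Step 1. Therefore
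$$\frac{\theta\Delta}2=\vartheta UV+\theta\mathcal E,\qquad U=\sum_{j\le k}\ell_j,\quad V=\sum_{j>k}\ell_j,\quad\vartheta=\frac{144\,\theta}{s_n(n^2-1)^2}\asymp\frac\theta{n^3},$$
where $\mathrm E|\mathcal E|\le Ck^2/n^2$. When $k=1$, we also have $\mathrm P(\mathcal E\ne0)\le C/n$.

Choose $\zeta$ with $1-|\psi(\theta)|=2\,\mathrm E\sin^2\{(\theta G-\zeta)/2\}$. The sixteen signs in $\Delta$ add up to zero, and $|\sin|$ is subadditive. Hence
$$\mathrm E\sin^2(\theta\Delta/2)\le128\{1-|\psi(\theta)|\}.\tag{A.8}$$

We need two properties of the $\ell_j$. First, $|\ell_j|\le n$, and their signs are independent and symmetric given their absolute values, because $\alpha_j$ changes the sign of $\ell_j$ only. Second, with $n_1=\lfloor n/10\rfloor$,
$$\mathrm P(\ell_1=u,\ \ell_2=v)\ge cn^{-2}\qquad\text{for integers }1\le u,v\le n_1.\tag{A.9}$$
To see this, note that $\ell_j=\sigma y_j'-\sigma y_j$ when $\sigma x_j<\sigma y_j<\sigma y_j'<\sigma x_j'$. Taking $\sigma x_j\le n/4<\sigma y_j\le n/2$ and $\sigma x_j'>3n/4$ for $j=1,2$ gives at least $cn^6$ admissible choices of the eight values.

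*Step 3: choice of $k$.* Let $c_0$ be a small constant and $\theta_0$ a large one, chosen in this order.

*Case 1: $\theta\ge\theta_0$ and $\vartheta\le c_0n^{-2}$.* Take $k=\lfloor c_0/(\vartheta n^2)\rfloor$. Then $1\le k\le Cn/\theta\le n/128$. The two properties give $\mathrm E(UV)^2\ge c_1k^2n^4$ and $\mathrm E(UV)^4\le9k^4n^8$, with $c_1>0$ absolute. From $\sin^2x\ge x^2-x^4/3$,
$$\mathrm E\sin^2(\vartheta UV)\ge c_1c_0^2/4-3c_0^4>0 .$$
The term $\theta\mathcal E$ changes this expectation by at most $\theta\,\mathrm E|\mathcal E|\le C/\theta_0$. So (A.8) gives $1-|\psi(\theta)|\ge c$.

*Case 2: $c_0n^{-2}<\vartheta\le1$.* Take $k=1$. We use the elementary bound
$$\frac1{n_1}\sum_{u=1}^{n_1}\sin^2(ux)\ge c\min\{1,\ n_1\operatorname{dist}(x,\pi\mathbb Z)\}^2 .$$
If $\vartheta n_1\le1$, then $\operatorname{dist}(\vartheta v,\pi\mathbb Z)=\vartheta v\ge c/n_1$ for $n_1/2\le v\le n_1$. If $\vartheta n_1>1$, then one of any two consecutive integers $v$ satisfies $\operatorname{dist}(\vartheta v,\pi\mathbb Z)\ge\vartheta/2\ge1/(2n_1)$. In both cases (A.9) gives $\mathrm E\sin^2(\vartheta UV)\ge c$. Since $\mathrm P(\mathcal E\neq0)\le C/n$, we again get $1-|\psi(\theta)|\ge c$.

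*Case 3: $0<\theta<\theta_0$.* Apply the inequality $1-|\psi(j\theta)|^2\le j^2\{1-|\psi(\theta)|^2\}$ with $j=\lceil\theta_0/\theta\rceil$, and use Case 1 at $j\theta$. ∎

**Lemma A.6.** *There is $c>0$ such that, for large $m$,*
$$|\mathrm Ee^{itJ_\xi}|\le\exp(-m^c)\qquad\text{for }m^{1/150}\le|t|\le c\,pn^3.$$

**Proof.** Let $\theta=|t|/\sqrt N$. We use the symmetrization device of Götze (1979).

Suppose first that $\theta\le m^{-1/4}$. Put $a=\lceil m^{1/1000}/\theta\rceil$, so that $m^{1/4}\le a\le p/2$. Take disjoint sets $I,I'\subset[p]$ of size $a$, and condition on the remaining permutations. Two applications of the Cauchy–Schwarz inequality give
$$|\mathrm Ee^{itJ_\xi}|^4\le\mathrm E\exp\Big[i\theta\sum_{k\in I,\,l\in I'}\{h(R_k,R_l)-h(R_k',R_l)-h(R_k,R_l')+h(R_k',R_l')\}\Big],$$
where the $R'_k$ are independent copies.

The right side is $\mathrm Ee^{2ia\theta Z}$ for a variable $Z$ of the form (A.6), with $\nu=4a$ and $m_*\ge m^{1/4}$. Moreover,
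$$2m^{1/1000}\le2a\theta\le4m^{1/1000}\le m_*^{1/150}.$$
Lemma A.4 gives the required bound.

Now suppose that $\theta>m^{-1/4}$. Symmetrizing in $R_1$ alone gives
$$|\mathrm Ee^{itJ_\xi}|^2\le\mathrm E\,|\psi(\theta)|^{p-1},$$
where $\psi$ is defined as in Lemma A.5 from independent uniform $R,R'$.

Any $j$ given edges of $\mathcal P_R$ all lie in $\mathcal P_{R'}$ with probability at most $2^j(n-j)!/n!$. So the two paths share at least $j$ edges with probability at most $2^j/j!$. Taking $j=\lfloor n/2\rfloor$, we see that the hypothesis of Lemma A.5 fails with probability at most $e^{-n}$ for large $n$. Therefore
$$|\mathrm Ee^{itJ_\xi}|^2\le\exp(-cpm^{-1/2})+e^{-n}.\qquad ∎$$

**Proof of Theorem 3.1.** By Lemma A.3(i), $\Psi_r$ and $\Psi_r'$ are bounded by a constant depending only on $r$. We may therefore assume that $m$ is large in terms of $r$.

Apply Lemma A.4 with $Z=J_\xi$. Since $\sum_{j\ge0}b_jz^j/j!=e^{-z^2/2}\mathrm Ee^{zJ_\xi}$, the Fourier transform of $\Psi_r'$ is $e^{-t^2/2}$ times the Taylor polynomial of degree $r$ of $e^{\Lambda}$, evaluated at $it$. By Cauchy's estimate on $|z|=cm^{1/10}$, this transform differs from $\mathrm Ee^{itJ_\xi}$ by at most
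$$C_r(|t|m^{-1/10})^{r+1}e^{-t^2/2}+C|t|e^{-L/2}\qquad\text{for }|t|\le m^{1/150}.$$
Put $T=\min(cpn^3,m^r)$. For $m^{1/150}\le|t|\le T$, both transforms are at most $C_r\exp(-m^c)$ in modulus, by Lemma A.6 and the Gaussian factor.

Esseen's smoothing inequality bounds the left side of (3.1) by
$$C\int_{-T}^T\Big|\mathrm Ee^{itJ_\xi}-\int e^{itx}\Psi_r'(x)\,dx\Big|\frac{dt}{|t|}+\frac{C\sup|\Psi_r'|}T .$$
Since $\log T\le r\log m$, (3.1) follows.

For the lower bound, note that $(n^2-1)^2T_{np}$ is an integer. So $J_\xi$ takes at most $Cpn^3$ values in $[-2,2]$. By Chebyshev's inequality, this interval has probability at least $3/4$. Hence $J_\xi$ has an atom of mass at least $c/(pn^3)$, and any continuous function is at uniform distance at least half this mass from its distribution function. ∎

**Proof of Theorem 3.2.** The approximation in the theorem is $\Psi_3$. By Theorem 3.1 with $r=50$,
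$$\sup_x|\mathrm P(J_\xi\le x)-\Psi_{50}(x)|=O(\varepsilon_{np}/m).$$
The functions $\phi\,\mathrm{He}_j$ are linearly independent, so
$$\sup_x|\Psi_{50}(x)-\Psi_3(x)|\asymp\max_{4\le j\le50}|b_j|.$$

Each $b_j$ is a fixed linear combination of products of cumulants of $J_\xi$ whose orders are at least three and add up to $j$. For $j\ge4$, such a product contains either a cumulant of order at least four or the factor $\gamma_{np}^2$. Lemmas 2.2 and A.3(ii) give $b_j=O(\varepsilon_{np})$, which proves the upper bound.

For the lower bound, let $C_0$ be a large constant. If $p\ge C_0n^2$, then $b_4=\kappa_4(J_\xi)\ge c\varepsilon_{np}$ by Lemmas 2.1 and A.3(ii). If $p<C_0n^2$, then $\varepsilon_{np}\asymp p^{-2}$, and for large $m$
$$b_6=\kappa_6(J_\xi)+10\gamma_{np}^2\ge c\varepsilon_{np}.\qquad ∎$$

**Proof of Theorem 2.1 and Corollary 2.1.** The maximum of $|1-x^2|\phi(x)$ is $(2\pi)^{-1/2}$. By Theorem 3.2,
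$$D_{np}=\frac{|\gamma_{np}|}{6\sqrt{2\pi}}+O(\varepsilon_{np}).$$
Lemma 2.2 now gives (2.1). This implies the upper bound for all $n,p$, and the lower bound for large $m$.

It remains to show that $D_{np}$ cannot tend to zero along a sequence with $m$ bounded. Passing to a subsequence, either $p$ is constant, or $n$ is constant and $p\to\infty$.

In the first case, $T_{np}\ge0$ gives $J_\xi\ge-Cp$, so $D_{np}\ge\Phi(-Cp)>0$.

In the second case, the limit theorem for degenerate U-statistics with a fixed kernel (Serfling, 1980, Section 5.5.2) gives
$$J_\xi\xrightarrow d2^{-1/2}\sum_i\lambda_i(Z_i^2-1),$$
where the $\lambda_i$ are the eigenvalues of $\mathcal K$ and the $Z_i$ are independent standard normal variables. This limit has fourth cumulant $12\tau_4>0$, so it is not normal.

The corollary follows from $D_{np}\asymp\eta_{np}$ and the continuity of $\Phi$. ∎

**Proof of Theorem 4.1.** We have $nu_n\ge c$ and $c_p\ge3\log p$. By Lemma A.1(i) and the union bound,
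$$\mathrm P(J_0\ne0)\le2p^{\,2-c(\log\log n)^2}.$$
Hence $\mathrm P(J_E\ne J_\xi)\le C_rm^{-r}$ for every $r$, this bound being trivial for bounded $n$. Since $m^{-5}\le\varepsilon_{np}/m$, the first assertion follows.

The size formulas follow by evaluating the expansion of Theorem 3.2 at the stated critical values, expanding around $z_q$, and using Lemma 2.2 and $\gamma_{np}^2=O(\varepsilon_{np})$. ∎

## References

Angus, J.E., 1995. A coupling proof of the asymptotic normality of the permutation oscillation. *Probability in the Engineering and Informational Sciences* 9, 615–621.

Bentkus, V., Götze, F., 1999. Optimal bounds in non-Gaussian limit theorems for U-statistics. *Annals of Probability* 27, 454–521.

Chang, S., Qi, Y., 2018. On Schott's and Mao's test statistics for independence of normal random vectors. *Statistics & Probability Letters* 140, 132–141.

Chatterjee, S., 2021. A new coefficient of correlation. *Journal of the American Statistical Association* 116, 2009–2022.

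Diaconis, P., 1988. *Group Representations in Probability and Statistics*. Institute of Mathematical Statistics.

Döbler, C., 2023. The Berry–Esseen bound in de Jong's CLT. arXiv:2307.03189.

Dong, Z., Han, F., Yao, J., 2025. Spectral analysis of large dimensional Chatterjee's rank correlation matrix. arXiv:2510.07262.

Fan, J., Liao, Y., Yao, J., 2015. Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83, 1497–1541.

Fulton, W., Harris, J., 1991. *Representation Theory: A First Course*. Springer.

Götze, F., 1979. Asymptotic expansions for bivariate von Mises functionals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 50, 333–355.

Leung, D., Drton, M., 2018. Testing independence in high dimensions with sums of rank correlations. *Annals of Statistics* 46, 280–307.

Liu, S.-H., Shao, Q.-M., Xu, J.-Y., 2026. Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

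Mania, H., Ramdas, A., Wainwright, M.J., Jordan, M.I., Recht, B., 2018. On kernel methods for covariates that are rankings. *Electronic Journal of Statistics* 12, 2537–2577.

Maurey, B., 1979. Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences Paris* 288, 679–681.

Saulis, L., Statulevičius, V.A., 1991. *Limit Theorems for Large Deviations*. Kluwer.

Schott, J.R., 2005. Testing for complete independence in high dimensions. *Biometrika* 92, 951–956.

Serfling, R.J., 1980. *Approximation Theorems of Mathematical Statistics*. Wiley.

Xia, L., Cao, R., Du, J., Dai, J., 2024. Consistent complete independence test in high dimensions based on Chatterjee correlation coefficient. arXiv:2409.10315.

Zhang, Q., 2023. On the asymptotic null distribution of the symmetrized Chatterjee's correlation coefficient. *Statistics & Probability Letters* 194, 109759.
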